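\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\G{\mathcal{G}}
\def\B{\mathcal{B}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\newtheorem{theorem}{Theorem}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{\LARGE \bf
Separable approximations of optimal value functions on doubling graphs under a sharp decaying sensitivity assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For interconnected optimal control problems on doubling graphs, such as paths and grids, the best error of a separable approximation of the optimal value function is bounded from above and below by the sensitivity between distant groups of subsystems. The constants are independent of the number of subsystems, and no regularity is required. This gives a necessary and sufficient condition for polynomial and exponential convergence rates. For general functions the upper bound is sharp, and it holds with a uniform constant only on doubling graphs.
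\end{abstract}

\section{INTRODUCTION}
The optimal value function $V$ of a network of $s$ controlled subsystems has too many arguments to be stored on a grid. A sum of functions of few variables is much cheaper to represent, for instance by a neural network \cite{gruene2021}. It is therefore of interest to know when $V$ is close to such a separable function.

Sperl, Saluzzi, Gr\"une, and Kalise \cite[Theorem 4]{sperl2023} gave a sufficient condition. If the sensitivity between each subsystem and those at graph distance greater than $l$ is at most $\gamma(l+1)$, then a sum over neighborhoods of radius $l$ approximates $V$ with error $(s-1)\gamma(l+1)$. The strongest subsequent result known to us is \cite{sperl2026}. It bounds the error of the same approximation by a multiple of $\|x\|^2$ that is independent of $s$, provided that the pairwise sensitivities are summable over the graph. Both results are upper bounds for one particular construction.

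Our main result is a two-sided estimate for the best approximation. Let $E(r)$ be the least error attainable by sums whose terms depend on sets of diameter at most $r$. Let $\omega(r)$ be the largest mixed difference of $V$ with respect to two groups of subsystems at distance greater than $r$. Both may be measured uniformly, as in \cite{sperl2023}, or relative to $\|x\|^2$, as in \cite{sperl2026}. On a graph with doubling constant $\lambda$, Theorem \ref{thm.main} states that
\begin{equation} \label{eq.main}
\tfrac14\,\omega\big((1+\eta)l\big) \le E\big((1+\eta)l\big) \le C \sum_{k=0}^\infty \omega(2^k l)
\end{equation}
for all $l>0$ and $\eta\in(0,1]$, where $C$ depends only on $\lambda$ and $\eta$. On such graphs, this improves \cite{sperl2023,sperl2026} in three ways.
\begin{itemize}
\item The decay assumption becomes necessary as well as sufficient for polynomial and exponential rates (Corollary \ref{cor.rates}).
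\item Under the pairwise decay $\rho^{\dist(i,j)}$ considered in these works, the error on two-dimensional grids drops from order $\rho^{l}$ to $\rho^{(2-o(1))l}$ for neighborhoods of radius $l$ (Remark \ref{rem.grid}).
\item The estimate gives the exact order of the error for a control problem on which the earlier construction does not converge uniformly in $s$ (Section \ref{sec.example}).
\end{itemize}
For general functions $V$, neither the sum in \eqref{eq.main} nor the doubling condition can be dropped. The equivalence of exponential decay of $E$ and $\omega$ extends to planar graphs of bounded degree and to graphs of subexponential growth, but not to expanders.

Spatial decay has been established for graph-structured nonlinear programs in \cite{shin2022}, for linear quadratic problems in \cite{shin2023}, and for perturbations of the zero solution of certain nonlinear problems in \cite{gruene2026}. The exact case of \eqref{eq.main}, namely that $\omega(r)=0$ forces a decomposition into local terms, is the algebraic part of the Hammersley--Clifford theorem \cite{besag1974}. For $V(x)=x^\top Px$, our question becomes whether quasi-local matrices can be approximated by banded ones. This holds on large classes of graphs \cite{spakula2019,spakula2020} and fails on expanders \cite{ozawa2023}. That linear theory needs no summability of $\omega$, in contrast to the nonlinear case. The Kalton--Roberts theorem \cite{kalton1983} is a related dimension-free result for nearly additive set functions.

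Our proofs use several known ideas: the telescoping sum of \cite{sperl2023}, colored decompositions as in \cite{assouad1983,spakula2019}, duality with measures having vanishing marginals \cite{light1985}, recombination of measures \cite{rabani1998}, and averaging over shifted cuts \cite{baker1994}. Our lower bounds exploit the near-additivity of $t\log t$, as in \cite{ribe1979}.

\paragraph*{Notation}
We write $[s]=\{1,\dots,s\}$ and $\|\cdot\|$ for Hilbert space norms and the induced operator norms. Logarithms are to base $2$. All measures are finitely supported, and $\mu(F)$ is the integral of $F$ with respect to $\mu$.

Section \ref{sec.prelim} describes the setting, and Section \ref{sec.main} proves \eqref{eq.main}. Sharpness and other graphs are discussed in Section \ref{sec.sharp}. We estimate $\omega$ for two classes of control problems in Section \ref{sec.ocp} and work out an example in Section \ref{sec.example}.

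\section{Preliminaries} \label{sec.prelim}
\subsection{Optimal Control Problem}
Subsystem $j\in[s]$ has a state $x_j\in\R^{n_j}$, a control $u_j\in\mathbb{U}_j\subset\R^{m_j}$, and a set $\mathcal{N}_j$ of neighbors. Its dynamics $f_j$ and its cost $\ell_j$ depend on $(x_j,u_j)$ and on the \emph{neighbor arguments} $(x_i,u_i)$, $i\in\mathcal{N}_j$. In discrete time, the optimal control problem (OCP) with discount rate $\delta\ge0$ is
\begin{equation} \label{eq.ocp}
\begin{split}
& V(x)=\inf_u \sum_{k=0}^\infty (1+\delta)^{-k-1}\sum_{j=1}^s \ell_j(x(k),u(k)),\\
& x_j(k+1)=f_j(x(k),u(k)), \qquad x(0)=x .
\end{split}
\end{equation}
We assume that $V$ is finite on $\Omega=\Omega_1\times\dots\times\Omega_s$, where $0\in\Omega_j\subset\R^{n_j}$. Up to Section \ref{sec.ocp} we use nothing else about $V$, so continuous-time problems are covered as well.

The graph $\G$ on $[s]$ joins each $j$ to its neighbors. We regard it as undirected and assume that it is connected. Distances and diameters refer to its path metric, with $\dist(A,\emptyset)=\infty$. For real $r\ge0$ we put $\B_r(j)=\{i \mid \dist(i,j)\le r\}$ and $b(r)=\max_j|\B_r(j)|$.

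The graph is \emph{$\lambda$-doubling}, $\lambda\in\N$, if for all $r>0$ every ball of radius $2r$ is covered by at most $\lambda$ balls of radius $r$. Rectangular grids have this property with $\lambda$ depending only on their dimension. An \emph{$r$-net} is a maximal set of nodes with pairwise distances greater than $r$. Every node lies within distance $r$ of such a net. In a $\lambda$-doubling graph, a ball of radius $2^{k-1}r$ contains at most $\lambda^k$ points of an $r$-net, because it is covered by $\lambda^k$ balls of radius $r/2$.

\subsection{Problem Formulation}
For $U\subset[s]$, let $\Pi_U$ set all substates outside $U$ to zero, and let $V_U(x):=V(\Pi_Ux)$. Errors are measured against a \emph{weight}
\[
w(x)=w_0+\sum\nolimits_{j=1}^s w_j(x_j),
\]
where $w_0\ge0$, $w_j\ge0$, and $w_j(0)=0$. The main examples are constant weights and $w(x)=\|x\|^2$.

\begin{definition}
A function $\Psi\colon\Omega\to\R$ has \emph{range $r$} if it is a sum of functions, each of which depends only on the substates in a set of diameter at most $r$. We denote by $E(r)\in[0,\infty]$ the infimum of all $\varepsilon\ge0$ such that $|V-\Psi|\le\varepsilon w$ on $\Omega$ for some $\Psi$ of range $r$.
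\end{definition}

A function of range $r$ can be regrouped into $s$ terms that depend on the balls $\B_r(j)$, so it is separable in the sense of \cite{sperl2023}. Conversely, a sum over the balls $\B_l(j)$ has range $2l$. The approximation in \cite{sperl2023,sperl2026} is
\begin{equation} \label{eq.old}
\Psi_l=V(0)+\sum\nolimits_{j=1}^s\big(V_{U_j}-V_{U_j\setminus\{j\}}\big)
\end{equation}
with $U_j=\{i\in\B_l(j)\mid i\ge j\}$.

Given $x,y\in\Omega$, let $x^S$ be the vector that agrees with $y$ on $S\subset[s]$ and with $x$ elsewhere. For disjoint $A,B\subset[s]$, put
\[
\Delta_{A,B}V(x,y)=V(x)-V(x^A)-V(x^B)+V(x^{A\cup B}).
\]
\begin{definition}
The \emph{group sensitivity} $\omega(r)$ is the least nonnegative constant such that
\begin{equation} \label{eq.omega}
|\Delta_{A,B}V(x,y)|\le\omega(r)\,\frac{w(x)+w(x^{A\cup B})}{2}
\end{equation}
for all $x,y\in\Omega$ and all $A,B$ with $\dist(A,B)>r$. It is $\infty$ if there is no such constant. We set $\omega^*(r)=\sum_{k\ge0}\omega(2^kr)$.
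\end{definition}

Both $\omega$ and $E$ are nonincreasing and vanish for $r\ge\diam\G$. If $A,B\subset U$ and $\dist(A,B)>l$, then \eqref{eq.omega} for the pair $(\Pi_Ux,0)$ gives
\begin{equation} \label{eq.split}
|V_U-V_{U\setminus A}-V_{U\setminus B}+V_{U\setminus(A\cup B)}|\le\omega(l)\,w .
\end{equation}
The next lemma relates $\omega$ to the earlier assumptions. For $\gamma\colon\R_{\ge0}\to\R_{\ge0}$, let $D_r\in\R^{s\times s}$ have the entries $\gamma(\dist(i,j))$ if $\dist(i,j)>r$ and $0$ otherwise.

\begin{lemma} \label{lem.basic}
(a) For every weight, $\omega(r)\le4E(r)$.

(b) Suppose that for all $i\ne j$ and $x,y\in\Omega$
\begin{equation} \label{eq.pair}
|\Delta_{\{i\},\{j\}}V(x,y)|\le\gamma(\dist(i,j))\,v_iv_j ,
\end{equation}
where either $v_i=\|x_i\|+\|y_i\|$ and $w=\|x\|^2$, or $v_i=1$ and $w\equiv s$. Then $\omega(r)\le2\|D_r\|$.
\end{lemma}
\begin{proof}
Let $\dist(A,B)>r$. A set of diameter at most $r$ misses $A$ or $B$, so $\Delta_{A,B}\Psi=0$ if $\Psi$ has range $r$. Together with $w(x^A)+w(x^B)=w(x)+w(x^{A\cup B})$, this proves (a). For (b), telescoping in $A$ and in $B$ gives
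\begin{equation} \label{eq.tele}
\Delta_{A,B}V(x,y)=\sum_{i\in A,\,j\in B}\Delta_{\{i\},\{j\}}V(x^{S_{ij}},y),
\end{equation}
where $S_{ij}=(A\cap[i-1])\cup(B\cap[j-1])$. Hence $|\Delta_{A,B}V|\le\frac12\|D_r\|\sum_{i\in A\cup B}v_i^2$. In both cases the last sum is at most $2w(x)+2w(x^{A\cup B})$.
\end{proof}

By (a), the assumption of \cite[Theorem 4]{sperl2023} implies $\omega(2l)\le4(s-1)\gamma(l+1)$ for $w\equiv1$. The pairwise assumptions in \cite{sperl2023,sperl2026} concern $g_j=V-V_{[s]\setminus\{j\}}$, which satisfies $\Delta_{\{i\},\{j\}}g_j=\Delta_{\{i\},\{j\}}V$. In \cite[Definition 2.1]{sperl2026}, $g_j$ is Lipschitz in $x_i$ with constant $\gamma(\dist(i,j))\|x_j\|$. This gives the first case of \eqref{eq.pair}. The derivative bound in \cite[Lemma 3]{sperl2023} gives the second case, after multiplying the decay function by $2\max_i\diam\Omega_i$.

Our task is to prove a converse of Lemma \ref{lem.basic}(a).

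\section{Separable Approximation of the Optimal Value Function} \label{sec.main}
Fix $l>0$ with $\omega(l)<\infty$. We call $U\subset[s]$ \emph{$D$-scattered} if it is a union of \emph{patches} of diameter at most $D$ whose pairwise distances exceed $l$. Subsets of $D$-scattered sets are $D$-scattered. We first reduce $V$ to a bounded number of functions $V_U$ with $U$ scattered. We then show that each of these is nearly a sum over its patches.

An \emph{$(l,h,N)$-partition} divides $[s]$ into \emph{cells} of diameter at most $h$ and gives each cell a color in $[N]$, such that distinct cells of equal color have distance greater than $3l$. Let $A_c$ be the union of the cells of color $c$, let $R_c=A_c\cup\dots\cup A_N$, and let
\[
U_c=\{i\in R_c\mid\dist(i,A_c)\le l\}.
\]
The set $U_c$ is $(2l+h)$-scattered, with one patch around each cell of color $c$.

\begin{example}
If each node $j$ is a cell of color $j$, then $N=s$ and the sets $U_c$ are those in \eqref{eq.old}. On a path and for $l\in\N$, we may instead color intervals of $3l$ nodes alternately. Then $N=2$ for every $s$.
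\end{example}

\begin{lemma} \label{lem.elim}
(a) For every $(l,h,N)$-partition,
\[
\Big|V-V(0)-\sum_{c=1}^N(V_{U_c}-V_{U_c\setminus A_c})\Big|\le(N-1)\,\omega(l)\,w.
\]
(b) If $h\le l$, then $V-V(0)$ differs by at most $N3^N\omega(l)w$ from a sum of at most $2N3^N$ functions $\pm V_W$, where each $W$ is $(l+2h)$-scattered.
\end{lemma}
\begin{proof}
(a) We have $V-V(0)=\sum_c(V_{R_c}-V_{R_c\setminus A_c})$. Apply \eqref{eq.split} with $U=R_c$, $A=A_c$, and $B=R_c\setminus U_c$. For $c=N$ the set $B$ is empty and no error occurs.

(b) Let $U$ be a scattered set, and call a patch \emph{long} if its diameter exceeds $l+2h$. We claim the following. If every long patch meets at most $k$ cells, then $V_U$ differs by at most $\frac12(3^k-1)\omega(l)w$ from a sum of at most $3^k$ functions $\pm V_W$ of the required kind.

For $k=0$ there is no long patch, and we take $W=U$. For $k\ge1$, choose in each long patch $P$ two nodes at distance greater than $l+2h$. Their cells $C_P$ and $C_P'$ have distance greater than $l$. Thus $A=\bigcup_P(P\cap C_P)$ and $B=\bigcup_P(P\cap C'_P)$ satisfy $\dist(A,B)>l$. In each of $U\setminus A$, $U\setminus B$, and $U\setminus(A\cup B)$, long patches meet at most $k-1$ cells. The claim follows from \eqref{eq.split} by induction.

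The patches of the $2N$ sets in (a) have diameter at most $3l$, so they meet at most one cell of each color. The claim with $k=N$ gives a total error of at most $(N-1+N(3^N-1))\,\omega(l)w$.
\end{proof}

Now let $U$ be a scattered set with patches $P_1,\dots,P_m$, $m\ge1$. Splitting off one patch at a time by \eqref{eq.split} would cost a factor $m-1$. To avoid this, we pass to the dual problem. Two probability measures on $\Pi_U\Omega$ are said to \emph{match} if they have the same marginal on each patch. Matching measures give the same integral to $w$.

\begin{lemma} \label{lem.dual}
Suppose that $|\mu(V)-\nu(V)|\le2\varepsilon\mu(w)$ for all matching $\mu,\nu$. Then $|V_U-\Psi|\le\varepsilon w$ for some sum $\Psi$ of functions that each depend on one patch. If $w_0=0$, then also
\begin{equation} \label{eq.explicit}
\Big|V_U-V(0)-\sum\nolimits_{k=1}^m\big(V_{P_k}-V(0)\big)\Big|\le2\varepsilon w.
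\end{equation}
\end{lemma}
\begin{proof}
Equip the signed measures on $\Pi_U\Omega$ with the seminorm $p(\sigma)=|\sigma|(w)$. Let $\mathcal{M}_0$ be the subspace on which all patch marginals vanish. The Jordan decomposition of a nonzero $\sigma\in\mathcal{M}_0$ is $t\mu-t\nu$ with $t>0$ and matching $\mu,\nu$. Hence $|\sigma(V)|\le2t\varepsilon\mu(w)=\varepsilon p(\sigma)$.

By the Hahn--Banach theorem, $\sigma\mapsto\sigma(V)$ extends from $\mathcal{M}_0$ to a linear functional on all signed measures that is bounded in modulus by $\varepsilon p$. Let $e(x)$ be its value at the point mass $\delta_x$. Then $|e|\le\varepsilon w$, and every $\sigma\in\mathcal{M}_0$ annihilates $F=V-e$. For $x\in\Pi_U\Omega$ we have
\[
\sigma_x:=\delta_x-\sum\nolimits_{k}\delta_{\Pi_{P_k}x}+(m-1)\delta_0\in\mathcal{M}_0 .
\]
Therefore $F(x)=F(0)+\sum_k(F(\Pi_{P_k}x)-F(0))$. Since $w\circ\Pi_U\le w$, we may take $\Psi=F\circ\Pi_U$. If $w_0=0$, then $p(\sigma_x)\le2w(x)$, and $|\sigma_x(V)|\le\varepsilon p(\sigma_x)$ gives \eqref{eq.explicit}.
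\end{proof}

We compare matching measures by transforming both into the product of their patch marginals. For $S\subset U$, let $\mu^S$ be the law of $x^S$, where $x,y$ are independent with law $\mu$. We say that $\mu^S$ arises by \emph{cutting} $\mu$ along $S$. It is the product of the marginals of $\mu$ on $S$ and on $U\setminus S$. Successive cuts along several sets thus give the product of the marginals on the parts of the partition that these sets generate. Cuts do not change $\mu(w)$.

The following lemma is the key to a bound independent of $s$. It shows that widely spaced nested cuts are cheap on average.

\begin{lemma} \label{lem.cut}
Let $\mu$ be a probability measure on $\Pi_U\Omega$, and let $\kappa(S)=\mu^S(V)-\mu(V)$.

(a) If $S$ is a union of patches, then $|\kappa(S)|\le\frac12\omega(l)\mu(w)$.

(b) If $S_1\subset\dots\subset S_M$ are unions of patches and $\dist(S_i,U\setminus S_{i+1})>r$ for all $i<M$, then
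\[
\Big|\frac1M\sum_{i=1}^M\kappa(S_i)\Big|\le\Big(\frac{\omega(l)}{2M}+\omega(r)\Big)\mu(w).
\]
\end{lemma}
\begin{proof}
We have $\kappa(U\setminus S)=\kappa(S)$ and $\kappa(U)=0$. For $A,B\subset U$ with $\dist(A,B)>r$, taking expectations in \eqref{eq.omega} gives
\begin{equation} \label{eq.kappa}
|\kappa(A\cup B)-\kappa(A)-\kappa(B)|\le\omega(r)\mu(w).
\end{equation}
The choice $A=S$, $B=U\setminus S$, $r=l$ proves (a).

For (b), put $T_1=S_1$ and $T_{i+1}=S_{i+1}\setminus T_i$. Then $T_i\subset S_i$, and $U\setminus T_{i+1}$ is the union of $T_i$ and $U\setminus S_{i+1}$. These two sets have distance greater than $r$. By \eqref{eq.kappa} and the symmetry of $\kappa$,
\[
|\kappa(T_{i+1})-\kappa(T_i)-\kappa(S_{i+1})|\le\omega(r)\mu(w).
\]
Summation gives $|\kappa(T_M)-\sum_i\kappa(S_i)|\le(M-1)\omega(r)\mu(w)$. Now apply (a) to $T_M$ and divide by $M$.
\end{proof}

\begin{lemma} \label{lem.product}
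Let $\G$ be $\lambda$-doubling and let $U$ be $2l$-scattered. Let $\mu$ be a probability measure on $\Pi_U\Omega$, and let $\pi$ be the product of its patch marginals. Then
\[
|\mu(V)-\pi(V)|\le9\lambda^5\omega^*(l)\,\mu(w).
\]
\end{lemma}
\begin{proof}
Fix a node $p_P$ in each patch $P$. For each $k\ge0$ with $L:=2^kl<s$, choose an $L/4$-net. A ball of radius $4L$ contains at most $\lambda^5$ of its points. Greedy coloring therefore splits the net into at most $\lambda^5$ classes, within which all distances exceed $4L$. For each class $Z$, define a chain of $M_k=2^{\lfloor k/2\rfloor}$ sets by
\[
S_i=\bigcup\Big\{P \Bigm| \dist(p_P,Z)\le\frac L4+\frac{iL}{2M_k}\Big\},\quad i\in[M_k].
\]
Patches have diameter at most $2l$, so $\dist(S_i,U\setminus S_{i+1})$ exceeds $L/(2M_k)-4l=(2^{\lceil k/2\rceil-1}-4)l$. It also exceeds $l$. Hence Lemma \ref{lem.cut}(b) applies with
\[
r_k=l\ \text{ for }k\le6,\qquad r_k=2^{\lceil k/2\rceil-2}l\ \text{ for }k\ge7.
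\]

We show that for any two patches $P\ne P'$ there is a chain all of whose sets separate them. Choose $k$ with $L<\dist(p_P,p_{P'})\le2L$. Let $z$ be a net point with $\dist(p_P,z)\le L/4$, and let $Z$ be its class. Then $\dist(p_{P'},z)>3L/4$. Every other $z'\in Z$ satisfies $\dist(p_{P'},z')>4L-2L-L/4>3L/4$. Thus each set of this chain contains $P$ and misses $P'$.

Now go through the finitely many chains. For each one, cut the current measure along a member chosen uniformly and independently. Starting from $\mu$, this process ends at $\pi$ for every outcome. Conditional on the earlier choices, Lemma \ref{lem.cut}(b) for the current measure bounds the expected change of the integral of $V$ in each step. Summing these expectations gives
\[
|\mu(V)-\pi(V)|\le\lambda^5\mu(w)\sum_{k\ge0}\Big(\frac{\omega(l)}{2M_k}+\omega(r_k)\Big).
\]
The sum is at most $2\omega(l)+7\omega(l)+2\sum_{j\ge2}\omega(2^jl)\le9\omega^*(l)$.
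\end{proof}

We can now prove the main result.

\begin{theorem} \label{thm.main}
Let $\G$ be $\lambda$-doubling and $\eta\in(0,1]$. There is a constant $C$, depending only on $\lambda$ and $\eta$, such that for every $V\colon\Omega\to\R$, every weight $w$, and every $l>0$
\[
\tfrac14\,\omega\big((1+\eta)l\big)\le E\big((1+\eta)l\big)\le C\,\omega^*(l).
\]
If $w_0=0$, the upper bound is attained by an explicit signed sum of functions $V_P$ with $\diam P\le(1+\eta)l$. The sets $P$ and the signs do not depend on $V$.
\end{theorem}
\begin{proof}
The lower bound is Lemma \ref{lem.basic}(a). For the upper bound we may assume $\omega(l)<\infty$. Take an $\eta l/4$-net and assign each node to a nearest net point. This gives cells of diameter at most $h=\eta l/2$. If two cells have distance at most $3l$, then their net points have distance at most $4l$. Greedy coloring thus gives an $(l,h,N)$-partition with $N=\lambda^{\lceil\log(32/\eta)\rceil}$.

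Apply Lemma \ref{lem.elim}(b). Each resulting set $W$ is $(1+\eta)l$-scattered. Matching measures on $\Pi_W\Omega$ have the same product $\pi$. By Lemma \ref{lem.product}, the hypothesis of Lemma \ref{lem.dual} holds with $\varepsilon=9\lambda^5\omega^*(l)$. Replace each $V_W$ with $W\neq\emptyset$ by the approximation from Lemma \ref{lem.dual}, using \eqref{eq.explicit} if $w_0=0$. The result has range $(1+\eta)l$, and its error is at most
\[
\big(N3^N\omega(l)+2N3^N\cdot2\varepsilon\big)w\le37\lambda^5N3^N\omega^*(l)\,w .
\]
This proves the theorem with $C=37\lambda^5N3^N$.
\end{proof}

For a family of problems, each with its own graph and weight, let $\bar E$ and $\bar\omega$ be the suprema of $E$ and $\omega$ over the family. Asymptotic statements refer to $r\to\infty$.

\begin{corollary} \label{cor.rates}
Suppose that all graphs of the family are $\lambda$-doubling. Let $\alpha>0$ and $\rho\in(0,1)$.

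(a) $\bar E(r)=O(r^{-\alpha})$ if and only if $\bar\omega(r)=O(r^{-\alpha})$.

(b) $\bar E(r)=O(\theta^r)$ for all $\theta>\rho$ if and only if $\bar\omega(r)=O(\theta^r)$ for all $\theta>\rho$.
\end{corollary}
\begin{proof}
Necessity follows from $\bar\omega\le4\bar E$. For sufficiency, use Theorem \ref{thm.main} with $l=r/(1+\eta)$. In (a), we have $\sum_k(2^kl)^{-\alpha}=O(l^{-\alpha})$. In (b), given $\theta\in(\rho,1)$, choose $\theta_1\in(\rho,\theta)$ and $\eta$ with $\theta_1^{1/(1+\eta)}\le\theta$. Then $\sum_k\theta_1^{2^kl}=O(\theta_1^l)=O(\theta^r)$.
\end{proof}

\begin{remark} \label{rem.grid}
Consider two-dimensional rectangular grids, and assume \eqref{eq.pair} with $\gamma(r)=C_0\rho^r$. Row sums give $\|D_r\|\le\sum_{k>r}4kC_0\rho^k$. By Lemma \ref{lem.basic}(b) and Corollary \ref{cor.rates}, $\bar E(2l-1)=O(\theta^{2l})$ for every $\theta>\rho$.

For $l\in\N$, every set of diameter at most $2l-1$ lies in a ball $\B_l(j)$. Indeed, in the coordinates $(i_1+i_2,i_1-i_2)$ the distance is the maximum norm. Each of these coordinates has two consecutive admissible integer values for the center. Choosing values of equal parity gives a center in $\mathbb{Z}^2$. Projecting it onto the rectangle does not increase its distance to any node.

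Hence sums over the balls $\B_l(j)$ achieve the error $O(\theta^{2l})w$. In comparison, \eqref{eq.old} vanishes for $V=\rho^{l+1}x_ix_j$ with scalar substates at distance $l+1$, so its error can be of order $\rho^l$. The exponent $2l$ is optimal for $w=\|x\|^2$ on a cube, by Lemma \ref{lem.basic}(a) for $V=\rho^{2l+1}x_ix_j$ with $\dist(i,j)=2l+1$. Note that \eqref{eq.old} uses about half of each ball. For equal numbers of variables, the exponent therefore improves by the factor $\sqrt2$.
\end{remark}

\begin{remark}
If $w_0=0$, the components inherit the regularity of $V$. For $w\equiv1$ our proof gives only the existence of $\Psi$, but regular components can be obtained afterwards. Let $\Omega$ be a cube and let $V$ be $L_V$-Lipschitz in the maximum norm. Multilinear interpolation $I_\tau$ on a grid of mesh size $\tau$ preserves the range and does not increase the supremum norm. Hence $|V-I_\tau\Psi|\le L_V\tau+\sup|V-\Psi|$.

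For $w\equiv1$, the quantity $\omega$ itself is often proportional to $s$. The lower bound shows that the error of every approximation of the given range then grows in the same way. We have not tried to optimize the constant $C$, which is large.
\end{remark}

\section{Sharpness and the Role of the Graph} \label{sec.sharp}
Like the approximation theorems in \cite{sperl2023,sperl2026}, Theorem \ref{thm.main} holds for arbitrary functions. We now show that it is sharp in this generality. The functions constructed below are not claimed to be optimal value functions.

\begin{theorem} \label{thm.sharp}
Let $\Omega=[-1,1]^s$, and let $w\equiv1$ or $w=\|x\|^2$.

(a) Let $\gamma\ge0$ be nonincreasing, let $l,K\ge1$ be integers, and let $\G$ be the path with $s=2^{K+1}l$ nodes. There is a continuous $V$ with $\omega(r)\le\gamma(r)$ for all integers $r\ge0$ and
\[
E(l)\ge\frac1{40}\sum\nolimits_{k=0}^{K+1}\gamma(2^kl).
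\]

(b) Let $\G$ be any graph on which $E(2l)\le C\omega^*(l)$ holds for all continuous $V$ and all $l>0$. Then $\G$ is $\lambda$-doubling with $\lambda\le2^{48C}$.
\end{theorem}
\begin{proof}
By rescaling $V$, we may replace $w\equiv1$ by any positive constant weight. We start with a construction used in both parts.

Fix $q\in\N$ and distinct points $t_1,\dots,t_q\in(\frac12,1)$. Choose continuous functions $\chi_a\colon[-1,1]\to[0,1]$ with disjoint supports in $[\frac12,1]$ and $\chi_a(t_a)=1$. Let $\varphi(t)=t\log t$ with $\varphi(0)=0$. For $I\subset[s]$ put
\[
m_{I,a}(x)=\sum_{j\in I}\chi_a(x_j),\qquad F_I=\sum_{a=1}^q\varphi(m_{I,a}).
\]
The binary entropy lies in $[0,1]$, so $0\le\varphi(t+t')-\varphi(t)-\varphi(t')\le t+t'$ for $t,t'\ge0$. Thus $F_I-F_{I\cap A}-F_{I\setminus A}$ lies between $0$ and $\sum_am_{I,a}(x)\le4\|\Pi_Ix\|^2$. Since $\Delta_{A,B}$ annihilates $F_{I\cap A}$, $F_{I\setminus A}$, and $\|\Pi_Ix\|^2$, we obtain
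\begin{equation} \label{eq.FI}
|\Delta_{A,B}F_I(x,y)|\le4\|\Pi_Ix\|^2+4\|\Pi_Ix^{A\cup B}\|^2 .
\end{equation}
Moreover, $\Delta_{A,B}F_I=0$ if $\dist(A,B)>\diam I$.

Let $J_1,\dots,J_q$ be sets of $p$ nodes each, with pairwise distances greater than $r$. For $c\in[q]$, let $\xi^c$ equal $t_c$ on every $J_a$, and let $\zeta^c$ equal $t_{a+c}$ on $J_a$, with indices modulo $q$. Both vectors are zero elsewhere. A set of diameter at most $r$ meets at most one $J_a$. Hence $\sum_c\Psi(\xi^c)=\sum_c\Psi(\zeta^c)$ for all $\Psi$ of range $r$. If $w\le\bar w$ at these points, it follows that
\begin{equation} \label{eq.test}
2\bar w\,E(r)\ge\frac1q\sum\nolimits_{c}\big(V(\xi^c)-V(\zeta^c)\big).
\end{equation}
If $I$ contains $n$ of the sets $J_a$ and misses the others, then
\begin{equation} \label{eq.gap}
F_I(\xi^c)-F_I(\zeta^c)=\varphi(np)-n\varphi(p)=np\log n .
\end{equation}

(a) We use $w\equiv s$ or $w=\|x\|^2$. For $k\in[K]$, let $\mathcal{I}_k$ be the partition of the path into intervals of $2^{k+1}l$ nodes. Put $\gamma_k=\gamma(2^{k+1}l)$ for $k\in[K]$, $\gamma_{K+1}=0$, and
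\[
V=\frac18\sum_{k=1}^K(\gamma_k-\gamma_{k+1})\sum_{I\in\mathcal{I}_k}F_I .
\]
By \eqref{eq.FI}, $\omega(r)$ is at most the sum of $\gamma_k-\gamma_{k+1}$ over all $k\in[K]$ with $2^{k+1}l>r$. This is at most $\gamma(r)$.

Take $q=2^K$ and $J_a=2l(a-1)+[l]$. These sets have pairwise distances greater than $l$. Each $I\in\mathcal{I}_k$ contains $2^k$ of them and misses the others. By \eqref{eq.test} and \eqref{eq.gap},
\[
2sE(l)\ge\frac18\sum_{k=1}^K(\gamma_k-\gamma_{k+1})\frac{sk}{2}=\frac s{16}\sum_{k=1}^K\gamma_k .
\]
So this function has $E(l)\ge\frac1{32}\sum_{k=2}^{K+1}\gamma(2^kl)$.

A suitable multiple of $x_1x_{l+2}$ has $\omega(r)=\gamma(l)$ for $r\le l$ and $\omega(r)=0$ for $r\ge l+1$. By Lemma \ref{lem.basic}(a), it has $E(l)\ge\frac18(\gamma(l)+\gamma(2l))$. Since $32+8=40$, one of the two functions satisfies the claim.

(b) Let $I$ be a maximal subset of a ball $\B_{2r}(j)$ with pairwise distances greater than $r$, and let $q=|I|$. Take $V=F_I$, and $w\equiv q$ or $w=\|x\|^2$. By \eqref{eq.FI} we have $\omega\le8$. Also $\omega(4r)=0$, so $\omega^*(r/2)\le24$. Let the sets $J_a$ be the singletons of $I$. Then \eqref{eq.test} and \eqref{eq.gap} give $E(r)\ge\frac12\log q$. Hence $q\le2^{48C}$, and the balls of radius $r$ around $I$ cover $\B_{2r}(j)$.
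\end{proof}

In particular, if $\sum_k\gamma(2^k)=\infty$, then the assumption $\omega\le\gamma$ gives no error bound independent of $s$, even on paths. On other graphs, the following weaker estimate remains valid.

\begin{proposition} \label{prop.general}
Let $\G$ have an $(l,h,N)$-partition. Put $D=2l+h$ and $T=\lceil\log b(4D)\rceil$. Then for every weight
\begin{equation} \label{eq.rec}
E(D)\le N(1+T)\,\omega(l)+2N\,E(2D).
\end{equation}
Suppose that the graphs of a family are planar with uniformly bounded degrees, or satisfy $b(r)\le e^{o(r)}$ uniformly. Then $\bar E$ decays exponentially if and only if $\bar\omega$ does.
\end{proposition}
\begin{proof}
Let $U$ be $D$-scattered, and fix a node in each patch. Greedily color these nodes with $b(4D)$ colors so that nodes of equal color have distance greater than $4D$. Patches of equal color then have distance greater than $2D$. Encode the colors by $T$ binary digits. Each digit defines a union of patches.

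Cut two matching measures $\mu,\nu$ along these $T$ sets. By Lemma \ref{lem.cut}(a), each integral of $V$ changes by at most $\frac T2\omega(l)\mu(w)$. Under the resulting measures $\mu',\nu'$, different color classes are independent. A set of diameter at most $2D$ meets at most one patch of each color, so $\mu'$ and $\nu'$ have the same marginal on it. Hence $|\mu'(V)-\nu'(V)|\le2E(2D)\mu(w)$. Lemma \ref{lem.dual} thus applies with $\varepsilon=\frac T2\omega(l)+E(2D)$. Using it for the $2N$ sets in Lemma \ref{lem.elim}(a) proves \eqref{eq.rec}.

The class of planar graphs has Assouad--Nagata dimension two \cite[Corollary 1.10]{bonamy2024}. That is, for a universal $c$ and all $l>0$, every planar graph has an $(l,cl,3)$-partition. In the subexponential case, singletons give an $(l,0,b(3l))$-partition, and we put $c=0$. Let $c'=c+2$ and $\tau>0$. In both cases, for all large $l$ and uniformly in the family, \eqref{eq.rec} gives
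\[
E(c'l)\le e^{\tau l}\big(\omega(l)+E(2c'l)\big).
\]
Since $E$ eventually vanishes for each member, iteration gives $E(c'l)\le\sum_{k\ge0}e^{2\tau2^kl}\omega(2^kl)$. If $\bar\omega(r)=O(\rho^r)$ and $e^{2\tau}\rho<1$, this is $O((e^{2\tau}\rho)^l)$. The converse is Lemma \ref{lem.basic}(a).
\end{proof}

Some condition on the graph is needed even for exponential decay. The following statement is an elementary nonlinear analogue of \cite{ozawa2023}.

\begin{proposition}
Let $\Omega=[-1,1]^s$, $w\equiv1$, and $\beta>1$. Suppose that for each $S$ with $|S|\le s/2$, at least $\beta|S|$ nodes lie within distance $1$ of $S$. Then there is a continuous $V$ with $\omega(2k)\le64\beta^{-k}$ for all $k\in\N$ and $E(r)\ge1$ whenever $s2^{b(r)}<e^{s/8}$.
\end{proposition}
\begin{proof}
Let $\mathcal{C}\subset\{\pm1\}^s$ be maximal with pairwise Hamming distances greater than $s/4$. By Hoeffding's inequality, $|\mathcal{C}|\ge e^{s/8}$. For signs $\epsilon_c$, put
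\[
V(x)=\sum\nolimits_{c\in\mathcal{C}}\epsilon_c\max\{4c^\top x/s-3,\,0\}^2 .
\]
Since $(c+c')^\top x<3s/2$ for $c\ne c'$, at most one term is nonzero at each $x\in\Omega$. Thus $V(c)=\epsilon_c$, and $\partial V/\partial x_i$ is $32/s^2$-Lipschitz in $x_j$. By \eqref{eq.tele}, $|\Delta_{A,B}V|\le128|A||B|/s^2$. If $\dist(A,B)>2k$, then one of the disjoint $k$-neighborhoods of $A$ and $B$ has at most $s/2$ nodes. Hence $\min\{|A|,|B|\}\le\beta^{-k}s/2$, which gives the bound on $\omega$.

It suffices to treat the largest integer $r$ with $s2^{b(r)}<e^{s/8}$, if there is one. The functions of range $r$, restricted to $\mathcal{C}$, form a space of dimension at most $s2^{b(r)}<|\mathcal{C}|$. So some nonzero signed measure $\sigma$ on $\mathcal{C}$ annihilates them. Choose the signs so that $\sigma(V)=|\sigma|(1)$. Then $E(r)\ge1$.
\end{proof}

\section{Problems with Decaying Group Sensitivity} \label{sec.ocp}
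We first consider discounted problems with bounded coupling. No convexity, differentiability, or smallness of the coupling bound $K$ is required.

\begin{proposition} \label{prop.disc}
Consider \eqref{eq.ocp} with $\delta>0$ and $\ell_j\ge0$. Suppose that changing the neighbor arguments changes each $f_j$ and each $\ell_j$ by at most $K$. Suppose further that $f=(f_1,\dots,f_s)$ and $\sum_j\ell_j$ are Lipschitz in $x$ for the norm $\sum_j\|x_j\|$, uniformly in $u$, with constants $L_f<1+\delta$ and $L_\ell$. Then for $w\equiv1$ and all integers $r\ge0$
\[
\omega(r)\le\frac{8K's}{r+1},\qquad K'=\frac K\delta\Big(1+\frac{L_\ell}{1+\delta-L_f}\Big).
\]
\end{proposition}
\begin{proof}
Let $A,B$ be nonempty with $\dist(A,B)>r$. For some $t\in\{0,\dots,r\}$, the set $F$ of nodes at distance $t$ or $t+1$ from $A$ has at most $2s/(r+1)$ elements. Freeze the neighbor arguments of $f_j$ and $\ell_j$, $j\in F$, at fixed values. Let $\tilde V$ be the resulting optimal value function.

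The modified problem splits into independent problems on $\{j\mid\dist(j,A)\le t\}$, which contains $A$, and on its complement, which contains $B$. For equal controls and initial values, let $e(k)$ be the distance between the original and the modified trajectory. Then $e(0)=0$ and $e(k+1)\le L_fe(k)+K|F|$, whence
\[
\sum_{k\ge0}(1+\delta)^{-k-1}e(k)\le\frac{K|F|}{\delta(1+\delta-L_f)} .
\]
The stage costs differ by at most $L_\ell e(k)+K|F|$, so $|V-\tilde V|\le K'|F|$. Since $\Delta_{A,B}\tilde V=0$, we get $|\Delta_{A,B}V|\le4K'|F|$.
\end{proof}

On $\lambda$-doubling graphs, Theorem \ref{thm.main} then gives $E(r)=O(s/r)$. Exponential decay holds for uniformly regular optimality systems. Below, $\mathsf{L}$ plays the role of the Lagrangian, and $z_j\in Z_j$ collects the trajectory, control, and multipliers of subsystem $j$. The argument is the standard one from \cite{demko1984,shin2022}, applied to whole blocks.

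\begin{proposition} \label{prop.kkt}
Let $\Omega$ be convex and $w=\|x\|^2$. Let $Z=Z_1\oplus\dots\oplus Z_s$ be a Hilbert space. Suppose that near $\Omega$ we have $V(x)=\mathsf{L}(x,z(x))$ and $\nabla_z\mathsf{L}(x,z(x))=0$, where $\mathsf{L}$ is $\mathcal{C}^2$ and $z(\cdot)$ is $\mathcal{C}^1$ with values in $Z$. Suppose that the Hessian $H$ of $\mathsf{L}$ at these points has zero blocks between subsystems at distance greater than $2$, and that $\|H\|\le M$ and $\|H_{zz}^{-1}\|\le1/m$. Then
\[
\omega(4k+2)\le\frac{2M^2}{m}\Big(1-\frac{m^2}{M^2}\Big)^k,\quad k\in\N.
\]
\end{proposition}
\begin{proof}
Differentiation gives $\nabla^2V=H_{xx}-H_{xz}H_{zz}^{-1}H_{zx}$. The operator $Q=I-M^{-2}H_{zz}^2$ has norm at most $q=1-m^2/M^2$, and
\[
H_{zz}^{-1}=M^{-2}H_{zz}\sum\nolimits_{i=0}^{k-1}Q^i+H_{zz}^{-1}Q^k .
\]
The first term is a polynomial of degree $2k-1$ in $H_{zz}$. Its contribution to $\nabla^2V$ couples only subsystems at distance at most $4k+2$. If $\dist(A,B)>4k+2$, the $(A,B)$ block of $\nabla^2V$ therefore has norm at most $M^2q^k/m$. Integrating this block over the rectangle with corners $x,x^A,x^B,x^{A\cup B}$ gives
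\[
|\Delta_{A,B}V(x,y)|\le\frac{M^2q^k}{m}\,\|x-x^A\|\,\|x-x^B\| .
\]
The product of the norms is at most $\frac12\|x-x^{A\cup B}\|^2\le w(x)+w(x^{A\cup B})$.
\end{proof}

By Proposition \ref{prop.general}, such value functions have exponentially accurate separable approximations on all planar graphs of bounded degree, uniformly in $s$ and for any fixed $m,M$. This includes trees of exponential growth. In contrast, \cite[Theorem 3.4]{sperl2026} requires the pairwise decay to be faster than the growth of the graph.

\section{Example} \label{sec.example}
On the path with $s$ nodes, consider \eqref{eq.ocp} with $\delta=1$, $\Omega_j=\mathbb{U}_j=[-1,1]$, $f_j=0$, and
\[
\ell_j=2\big(|x_j|+x_ju_j+|u_j-u_{j+1}|\big),
\]
where the last term is omitted for $j=s$. The state vanishes after one step, so $V(x)=\sum_j|x_j|+G(x)$ with
\[
G(x)=\min_{u\in[-1,1]^s}\Big(x^\top u+\sum\nolimits_{j<s}|u_j-u_{j+1}|\Big).
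\]
In particular, $0\le V\le s$ on $\Omega$. We take $w\equiv1$.

Suppose that the nonzero entries of $x$ are $\pm1$ with alternating signs. Then $G(x)=0$ if their number is even, and $G(x)=-1$ if it is odd. Indeed, a constant $u$ attains these values. For the lower bound, group consecutive nonzero entries into pairs $i<i'$, and use $|u_i-u_{i'}|\le\sum_{j=i}^{i'-1}|u_j-u_{j+1}|$.

We evaluate the approximation \eqref{eq.old} for $1\le l<s$ at $x_j=(-1)^j$. It reproduces $\sum_j|x_j|$ exactly. Let $g(k)=-1$ for odd $k$ and $g(k)=0$ for even $k$. The remaining part of $\Psi_l(x)$ equals $(s-l)(g(l+1)-g(l))+g(l)$, whereas $G(x)=g(s)$. Hence
\[
|V(x)-\Psi_l(x)|\ge s-l-1 .
\]
For fixed $l$ and large $s$, the worst-case error of $\Psi_l$ is thus essentially no smaller than that of the zero function. Since $\|x\|^2=s$, neither \cite{sperl2023} nor \cite{sperl2026} gives an error per subsystem that tends to zero uniformly in $s$.

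On the other hand, Proposition \ref{prop.disc} applies with $K=L_\ell=4$ and $L_f=0$. For a matching lower bound, let $1\le r\le s/2-1$ be an integer, and put $n=\lfloor s/(2r+2)\rfloor$. Choose $2n$ nodes with spacing $r+1$, and assign them alternately to $A$ and $B$. Let $x=0$, and let $y$ equal $1$ on $A$ and $-1$ on $B$. Then $G(x^A)=G(x^B)=-n$ and $G(x)=G(x^{A\cup B})=0$, so $\omega(r)\ge2n\ge s/(4r)$. Theorem \ref{thm.main} now gives
\[
\frac{s}{16\,r}\le E(r)\le C'\,\frac sr
\]
with an absolute constant $C'$.

\section{Conclusion}
On doubling graphs, the group sensitivity determines the polynomial and exponential rates at which an optimal value function can be approximated by separable functions, uniformly in the number of subsystems. For general functions, both the dyadic sum and the doubling condition in the upper bound are necessary. It remains open whether $\eta=0$ is admissible in Theorem \ref{thm.main}, and whether the approximation for constant weights can be computed efficiently.

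\end{document}
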